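# SCALING LAW FOR MULTI-BAND MAX-MIN POWER CONTROL WITH INTERFERENCE CANCELLATION IN POISSON NETWORKS

Claude

*Autonomous unpublished manuscript*

#### ABSTRACT

We consider links of comparable length in the plane, under geometric path loss with exponent above two. The spectrum may be divided into sub-bands carrying Gaussian codewords, and in each sub-band a receiver may cancel up to $s$ interfering codewords. For a Poisson network of fixed density with $K$ links on average, and a power budget $1\le P\le e^{\sqrt K}$ per link, we prove that the max-min rate is, with high probability, of order

$$\frac{\ln X}{X},\qquad X=3+\frac{\ln\ln K}{s+1}+\frac{\ln K}{\ln(P\ln K)}.$$

Hence, all links can keep a rate independent of the network size if and only if $s=\Omega(\ln\ln K)$ and $P=K^{\Omega(1)}$. The mean power per link can nevertheless stay bounded. For arbitrary transmitter positions and sufficiently many stages, we also determine the max-min rate within a constant factor, in polynomial time.

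*Index Terms*— Interference cancellation, max-min fairness, Poisson networks, power control, scaling laws

#### 1. INTRODUCTION

When wireless links share a channel, the rate that can be promised to all of them is set by the most crowded part of the network. A large random network contains arbitrarily crowded parts, so this rate may be expected to vanish as the network grows. A crowded group can raise its power, but it then disturbs a large neighborhood, which contains other crowded groups. Receivers capable of interference cancellation (IC) offer a way out, since they can remove a strong signal.

Karipidis, Yuan and Larsson [1] formulated max-min power control jointly with single-stage IC and showed it to be NP-hard. In simulations with four links, they found that raising powers to enable cancellation can improve the common rate considerably. Their integer programming approach was extended to successive IC in [2]. These works leave open how the gain depends on the network size, the power budget and the number of stages.

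Analyses of IC in Poisson networks [3, 4, 5] concern a typical receiver under prescribed powers. From that viewpoint, the benefit of additional stages diminishes quickly [4], and it has also been argued that rate adaptation leaves little room for IC [6]. Guarantees for every link, with optimized powers and rates, are given by the approximation algorithms of [7, 8], but for receivers without IC.

In this work, we determine the order of the max-min rate of a Poisson network in all three parameters (Theorem 2). We assume pure path loss and links of comparable length and, unlike [1], we allow the band to be divided. Three cases illustrate the result, where $\epsilon>0$ is fixed.

| Power budget | Stages | Order of the max-min rate |
|---|---|---|
| fixed | any number | $(\ln\ln K)^2/\ln K$ |
| $K^\epsilon\le P\le e^{\sqrt K}$ | fixed, possibly zero | $\ln\ln\ln K/\ln\ln K$ |
| $K^\epsilon\le P\le e^{\sqrt K}$ | at least $\epsilon\ln\ln K$ | $1$ |

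Thus, neither high power nor cancellation alone keeps the rate from vanishing, but together they do. The underlying power allocation applies to arbitrary transmitter positions. Given enough stages, it is optimal within a constant factor (Theorem 1).

#### 2. PRELIMINARIES

The $k$th link has its transmitter at $x_k\in\mathbb R^2$ and its receiver at $y_k$, where $\rho\le|x_k-y_k|\le1$ for a fixed $\rho>0$. No receiver coincides with a transmitter. The gain from transmitter $l$ to receiver $k$ is $G_{lk}=|x_l-y_k|^{-\alpha}$, with $\alpha>2$. The bandwidth and the noise density are 1, and rates are in nats. The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on $\alpha$, $\rho$ and, in Section 5, the density of the network.

A *plan* divides the band into finitely many sub-bands. In each of them, a transmitter sends finitely many Gaussian *streams*. A stream $e$ of link $l(e)$ has power $p_e$ and rate $r_e$, both per unit bandwidth. Receiver $k$ decodes a set of streams comprising its own and at most $s\in\{0,1,\dots,\infty\}$ streams of other links. Its *residual* $\nu_k$ is 1 plus the received power of the streams that it does not decode. Every subset $E$ of the decoded streams must satisfy

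$$\sum_{e\in E}r_e\le\ln\Big(1+\frac1{\nu_k}\sum_{e\in E}G_{l(e)k}\,p_e\Big).\tag{1}$$

These are the multiple-access conditions for joint decoding; see [5]. Successive IC is a special case, and it is all that our constructions use.

We write $\langle\cdot\rangle$ for the average over the sub-bands, weighted by their widths. The rate of link $k$ is $\langle\sum_{l(e)=k}r_e\rangle$, and its power $\langle\sum_{l(e)=k}p_e\rangle$ may not exceed $P$. The max-min rate $R^*_s$ is the supremum of the smallest link rate over all plans.

To handle transmitters that lie very close to other receivers, tile the plane with squares of side $1/\lceil4/\rho\rceil$. Two links are in the same *class* if the squares of their transmitters differ by a vector in $4\mathbb Z^2$. The number $M$ of classes is constant. Two transmitters of one class are at most $\rho/2$ or at least 3 apart. Hence, within a class,

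$$(1+|x_l-x_k|)^{-\alpha}\le G_{lk}\le C(1+|x_l-x_k|)^{-\alpha}.\tag{2}$$

A link is said to lie in a region if its transmitter does. A *box* is a half-open square of the dyadic grid of side $2^h$, for an integer $h\ge0$. For a set $A$ of links, let $N_h(A)$ count the boxes of side $2^h$ that contain a link of $A$, and define

$$f_J(A)\triangleq\sum_{h=0}^JN_h(A).\tag{3}$$

#### 3. POWER CONTROL WITH MULTI-STAGE INTERFERENCE CANCELLATION

In this section, we construct a hierarchy of cells in which every cell can serve one of its links, at a rate proportional to the logarithm of its side. All levels operate at once. The receivers near a served link cancel its signal. The other links of the cell raise their powers above it, in the spirit of [7], and empty corridors shield the first group from the second.

Let $\delta=\min\{1,(\alpha-2)/7\}$, let $B\ge7+\alpha/\delta$ be a fixed integer, and put $\gamma=\delta/B$. Define $D_i=D_0^{B^i}$, where $D_0$ is a constant power of two so large that

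$$\gamma\ln D_0\ge2,\qquad D_{i-1}^{\delta}\ge C'\,2^{(\alpha+1)i}\quad\forall i\ge1.\tag{4}$$

Here $C'$ is a sufficiently large constant; the constants in the proof of Lemma 1 do not depend on $D_0$. An *$i$-cell* is a box of side $D_i$, and its *children* are the $(i-1)$-cells inside it.

Fix a top level $n$ and shift all cells by a common vector. A link is *interior* if, for every $i\le n$, its transmitter is at distance at least $2^{-i-5}D_i$ from the boundary of its shifted $i$-cell. For now, we consider shifted cells only, and only the interior links of one class.

Each cell may appoint one of its links as its *hub*. The hub of an $i$-cell sends a stream of rate $\gamma\ln D_i$ on behalf of that cell. To set the powers, we give every cell $Q$ a *floor* $F(Q)$, which is the amount of outside interference and noise that it must tolerate. The $n$-cells have floor 2. For a child $Q'$ of an $i$-cell $Q$, with $d=D_{i-1}$, we set

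$$F(Q')=\begin{cases}d^{5\delta}F(Q)&\text{if $Q$ has a hub that is not in $Q'$},\\(1+2^{-i})F(Q)&\text{otherwise.}\end{cases}\tag{5}$$

The stream of $Q$ has power $d^{\alpha+3\delta}F(Q)$ if $i\ge1$, and $D_0^{\delta/2}F(Q)$ if $i=0$. The streams of $Q$ and of its descendants are said to be *below* $Q$.

**Lemma 1.** *For any choice of hubs, every receiver obtains its own streams by successive IC, decoding at most one stream per level. If no larger cell containing an $i$-cell $Q$ has a hub, the streams below $Q$ have total power at most $6D_i^3$.*

*Proof.* We prove three claims by induction on $i$, for an $i$-cell $Q$ with floor $F$.

(a) The streams below $Q$ have total power at most $FD_i^{2+\delta}$.

(b) Every link in $Q$ receives from them a total power of at most $FD_i^\delta$.

(c) Suppose that, at a link in $Q$, the noise and the uncancelled streams not below $Q$ amount to at most $F$. Then this link can obtain its own streams below $Q$, decoding only streams of cells that contain it.

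For $i=0$, the claims follow from (2) and (4), since the hub has signal-to-interference-plus-noise ratio (SINR) at least $D_0^{\delta/2}\ge D_0^\gamma$.

Let $i\ge1$ and $d=D_{i-1}$, and take a link in a child $Q'$. The $t$th ring of children around $Q'$ has at most $8t$ members. Their transmitters are at distance at least $2^{-i-4}td$ from that of the link, and their floors are at most $d^{5\delta}F$. By (2), (4) and (a), the streams below the other children contribute at most

$$C\sum_{t\ge1}t\,(2^{-i}td)^{-\alpha}Fd^{2+6\delta}\le C2^{\alpha i}d^{-\delta}F\le2^{-i}F.\tag{6}$$

If $Q$ has no hub, the hypothesis of (c) therefore holds for $Q'$.

If the hub lies in $Q'$, then $F(Q')\le2F$. By (b), the stream of $Q$ is received with SINR at least

$$\frac{Fd^{\alpha+3\delta}(2d)^{-\alpha}}{2F+2Fd^\delta}\ge d^\delta=D_i^\gamma.$$

It is decoded and cancelled, after which the hypothesis of (c) holds for $Q'$.

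If the hub lies in another child, its stream arrives with power at most $C2^{\alpha i}d^{3\delta}F\le d^{4\delta}F$ and is treated as noise. Since $d^{4\delta}F+2F\le F(Q')$, the hypothesis holds again. This proves (c).

The total power is at most $Fd^{\alpha+3\delta}+(D_i/d)^2Fd^{2+6\delta}$. The received power is at most $CFd^{\alpha+3\delta}+F+Fd^{6\delta}$. As $D_i^\delta\ge d^{\alpha+7\delta}$, claims (a) and (b) follow.

Finally, (6) with $i=n+1$ and $F=1$ bounds the interference from other $n$-cells by 1. Hence, (c) applies to every $n$-cell. A cell with no hub above it has floor at most $2\prod_{i\ge1}(1+2^{-i})<6$, so (a) gives the power bound. ∎

We now use sub-bands to share each cell among its links. The corridors are averaged out by a random shift, as with the good cubes of Nazarov, Treil and Volberg [9]. Put $c_1=\gamma/(8M)$.

**Lemma 2.** *Let $\tau_0,\dots,\tau_n\in(0,1]$ have sum at most $s+1$. Suppose that numbers $R_{ki}\ge0$ satisfy*

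$$\sum_{k\text{ in }Q}R_{ki}\le c_1\tau_i\ln D_i\tag{7}$$

*for every $i\le n$ and every unshifted $i$-cell $Q$. Then there is an $s$-stage plan in which each link $k$ has rate at least $R_k=\sum_iR_{ki}$ and power at most $6D_n^3R_k$. The total power is at most the sum of $24D_i^3$ over the cells for which the left side of (7) is positive.*

*Proof.* Independently draw a uniform class, a uniform shift in $\{0,\dots,D_n-1\}^2$, and a set of at most $s+1$ levels that contains $i$ with probability $\tau_i$. Such a set is obtained by laying intervals of lengths $\tau_i$ end to end and taking those met by a uniformly shifted copy of $\mathbb Z$. A link fails to be interior with probability at most $\sum_{i\ge0}2^{-i-3}<1/2$.

In each shifted cell of a drawn level $i$, choose at most one hub among the interior links of the drawn class. Link $k$ is chosen with probability $R_{ki}/(4c_1\tau_i\ln D_i)$. These probabilities sum to at most 1, because the cell meets at most four unshifted $i$-cells.

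Give every outcome a sub-band whose width is its probability, and apply Lemma 1. A receiver decodes at most $s+1$ streams per sub-band. Link $k$ is a level-$i$ hub on a fraction of the band between $R_{ki}/(\gamma\ln D_i)$ and twice that value. The lower value gives the rate. The upper value is at most $R_{ki}$ by (4), which gives the power of the link.

For the total power, apply Lemma 1 to the maximal cells that have a hub. Each meets an unshifted cell of its level with a positive sum in (7), and each unshifted cell is met at most four times. ∎

#### 4. APPROXIMATION OF THE MAX-MIN RATE

In this section, we show that the construction is optimal within a constant factor. For a nonempty set $A$ of links and a given sub-band, let $r(A)$ and $p(A)$ be the total rate and power of its streams, and let $\nu(A)=\min_{k\in A}\nu_k$. Define

$$w(A)\triangleq\ln\big(1+p(A)/\nu(A)\big).$$

**Lemma 3.** *If $A$ lies in one box of side $2^J$, then in every sub-band of every plan*

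$$r(A)\le C\big(f_J(A)+w(A)\big).\tag{8}$$

*Proof.* Neither $f_J$ nor $w$ increases on passing to a subset, so we may assume that $A$ lies in one class. Then (2) gives

$$G_{lk}\le C(1+|x_k-x_{k'}|)^\alpha G_{lk'}\qquad\forall l,k,k'\in A.\tag{9}$$

Order $A$ by nondecreasing residual. Charge each stream of $A$ to the first link of $A$ that decodes it. A stream charged to $k$ is then part of the residual of every earlier link.

Let $t(k)$ be the number of $h\in\{0,\dots,J\}$ for which $k$ is the first link in its box of side $2^h$. Then $\sum_kt(k)=f_J(A)$. There are three cases.

1) Consider the links with $t(k)=0$ in a unit box whose first link is $k'$. By (1) and (9), a stream $e$ charged to any of them has rate at most $CG_{l(e)k'}p_e/\nu_{k'}$. All these streams are part of $\nu_{k'}$, so their total rate is at most $C$.

2) If $1\le t(k)\le J$, the box of side $2^{t(k)}$ containing $k$ also contains an earlier link $k'$. By (9), the streams charged to $k$ reach it with total power at most $C2^{\alpha t(k)}\nu_{k'}\le C2^{\alpha t(k)}\nu_k$. By (1), their total rate is at most $Ct(k)$.

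3) Only the first link of $A$ has $t(k)=J+1$. Its residual is $\nu(A)$, so it is charged a rate of at most $\ln(1+Cp(A)/\nu(A))\le C+w(A)$.

Adding the three contributions gives (8). ∎

**Theorem 1.** *Consider any $K$ links as in Section 2, any $P>0$, and any $s\ge\log_2\log_2(4+4KP)$. Let $J^*$ be the least integer $J\ge0$ such that*

$$2^{-J}P\,|A|\le f_J(A)\qquad\text{for every set $A$ of links.}\tag{10}$$

*Then $c\,2^{-J^*}P\le R_s^*\le C\,2^{-J^*}P$, and $J^*$ is computable in polynomial time.*

*Proof.* We first explain how to test (10). Every link places a load $2^{-J}P$ in its unit box. Each box keeps up to one unit of what it receives and passes the excess to its parent. If no box of side $2^J$ overflows, then (10) holds, because the load of $A$ is kept in the boxes counted by $f_J(A)$.

If such a box overflows, let $U$ comprise it and all boxes reached from it by descending through overflowing boxes. Let $A$ comprise the links in the unit boxes of $U$. All the load entering $U$ comes from $A$, and it exceeds $|U|=f_J(A)$. Hence, (10) fails. The test involves at most $K(J+1)$ boxes, and $J^*\le1+\log_2(1+KP)$.

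*Lower bound.* Take $J=J^*$, and let $n$ be the largest integer with $(D_n/D_0)^6\le2^J$. Then $n\le\log_2(1+J)\le s$ and $J<6\log_2D_{n+1}$. Assign the load kept in a box of side $2^h$ to the largest level $i\le n$ with $D_i\le2^h$, or to level 0 if there is none.

The level-$i$ load of the links in an $i$-cell is kept in at most $1+6\log_2D_{i+1}$ boxes containing the cell and, if $i=0$, at most $2D_0^2$ boxes inside it. It is therefore at most $C\ln D_i$. After multiplying all loads by a small constant $c$, Lemma 2 applies with every $\tau_i=1$. Each link obtains rate $c2^{-J}P$, with power at most $6cD_0^32^{-J/2}P\le P$.

*Upper bound.* Let a plan give every link a rate of at least $R>0$. By (1), $R\le\rho^{-\alpha}P$. For a large constant $C_1$, put $R'=R/C_1\le P$ and $J=\lceil\log_2(P/R')\rceil$. For any nonempty set $A'$, Jensen's inequality gives

$$\langle w(A')\rangle\le\ln(1+P|A'|)\le J+R'|A'|.$$

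Split a set $A$ among the boxes of side $2^J$, apply (8) to each part, and average over the sub-bands. Since $JN_J(A)\le f_J(A)$, we obtain

$$C_1R'|A|\le2Cf_J(A)+CR'|A|.$$

For $C_1\ge3C$, this implies (10), as $2^{-J}P\le R'$. Hence, $2^{-J^*}P\ge2^{-J}P\ge R'/2$. ∎

#### 5. RANDOM NETWORKS

Let the transmitters form a Poisson process of fixed density $\lambda$ on $[0,\sqrt{K/\lambda})^2$. From now on, $K$ denotes the mean number of links. Define

$$X_1=\frac{\ln\ln K}{s+1},\qquad X_2=\frac{\ln K}{\ln(P\ln K)},\qquad X=3+X_1+X_2.$$

**Theorem 2.** *Let $s\in\{0,1,\dots,\infty\}$ and $P\in[1,e^{\sqrt K}]$ depend on $K$ in any way. With probability tending to 1 as $K\to\infty$, every placement of the receivers allowed in Section 2 satisfies*

$$c\,\frac{\ln X}X\le R_s^*\le C\,\frac{\ln X}X.\tag{11}$$

*The lower bound is attained by successive IC, with plans whose total power has expectation at most $CK$.*

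Throughout the proof, $K$ is sufficiently large.

*Proof of the lower bound.* Put $R=\varepsilon\ln X/X$ for a small constant $\varepsilon$. Let $n$ be the largest integer with

$$(D_n/D_0)^3\le\min\{K,\;PX/\ln X\}.$$

Then $n\le\ln\ln K$ and $6D_n^3R\le P$. The inequality $\ln u\le\sqrt u$ gives $X\ge\sqrt{(\ln K)/P}$ and hence

$$PX/\ln X\ge P\sqrt X\ge(P\ln K)^{1/4}.$$

By the maximality of $n$, it follows that $n\ge1$ and

$$X\ln D_n\ge cX\min\{\ln K,\ \ln(P\ln K)\}\ge c\ln K.\tag{12}$$

Set $\tau_0=\tau_n=1/3$, and $\tau_i=1/(3X)$ for $0<i<n$. Their sum is at most $s+1$, because $n\le(s+1)X$. Under (7), an $i$-cell can carry

$$m_i=c_1\tau_i\ln D_i/R$$

links at rate $R$, where fractions of links are allowed. Start every link in its 0-cell. Let each $i$-cell keep up to $m_i$ links and pass the excess to its parent. By Lemma 2, it suffices to show that no $n$-cell overflows. This is a recursion of the type studied in [10], and we control it by exponential moments.

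Let $S$ be the amount received by an $i$-cell, and let $\eta_i$ be the maximum of $\mathbb E[X^{S-m_i}]$ over the $i$-cells. The cell overflows with probability at most $\eta_i$, and its excess satisfies $\mathbb E[X^{(S-m_i)^+}]\le1+\eta_i$. Write $\Lambda=c_1/(3\varepsilon)$, which we may take as large as needed. At level 0, $S$ is Poisson with mean at most $\lambda D_0^2$, so

$$\eta_0\le\exp\big(X(\lambda D_0^2-\Lambda\ln D_0)\big)\le D_1^{-6}.$$

An $i$-cell has at most $D_i^2$ children, whose excesses are independent. Hence, $\eta_{i-1}\le D_i^{-6}$ implies

$$\eta_i\le X^{-m_i}(1+\eta_{i-1})^{D_i^2}\le eX^{-m_i}.$$

For $0<i<n$, the right side is $eD_i^{-\Lambda}\le D_{i+1}^{-6}$, so the induction continues. For $i=n$, it is $eD_n^{-\Lambda X}\le K^{-2}$ by (12). At most $CK$ cells of each level meet the network. Therefore, some $n$-cell overflows with probability at most $C/K$.

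An $i$-cell with $i\ge1$ receives a positive amount with probability at most $D_i^2\eta_{i-1}\le D_i^{-4}$. By Lemma 2, the expected total power is at most $CK(D_0^3+\sum_{i\ge1}D_i^{-1})\le CK$. ∎

*Proof of the upper bound.* The events used below concern only the transmitter positions. Consider any plan in which all links have rate at least $R$.

Put $q=\lceil X/\ln X\rceil$. A unit box inside the network contains exactly $q$ transmitters with probability $e^{-\lambda}\lambda^q/q!\ge e^{-C_2X}$, for a constant $C_2\ge1$. Given $z\ge C_2X$, let $a$ be the largest power of 4 with $C_2Xa\le z$. A *$z$-patch* is a box of area $a$ inside the network that contains exactly $qa$ links. Every box of that area inside the network is a $z$-patch with probability at least $e^{-z}$, independently of the others.

We identify a patch with its set $A$ of links. In (8), it has $f_J(A)\le4a/3$, so $Rqa\le C(a+\langle w(A)\rangle)$. Since $qa\ge cz/\ln X$, we get

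$$R\le C\ln X\Big(\frac1X+\frac{\langle w(A)\rangle}z\Big).\tag{13}$$

One of the three terms of $X$ is at least $X/3$, and we treat them in turn.

**Case 1: $X\le9$.** With high probability, the number of links is between $K/2$ and $2K$. Applying (8) to all of them gives $RK/2\le C(K+\ln(1+2KP))$. Hence, $R\le C$.

**Case 2: $X_2\ge X/3$.** Take $z=(\ln K)/12$, which is allowed because $X=o(\ln K)$. There are at least $cK/\ln K$ candidate boxes, so a $z$-patch $A$ exists with high probability. It has at most $C\ln K$ links. Thus $\langle w(A)\rangle\le C\ln(P\ln K)$, and (13) gives (11).

**Case 3: $X_1\ge X/3$.** Here $s$ is finite and $X\le3\ln\ln K$. The number of stages enters through the following observation.

Let $A$ and $A'$ be disjoint patches, and suppose that all gains between them are at least $g$. We say that they *clash* in a sub-band if

$$\frac{p(A)}{\nu(A)}\cdot\frac{p(A')}{\nu(A')}>g^{-2}.\tag{14}$$

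Then $gp(A)>\nu(A')$ or $gp(A')>\nu(A)$. Fix a receiver of least residual in each patch. One of these two receivers must decode a stream of the other patch. Consequently, if $t$ patches clash pairwise, then $t(t-1)/2\le ts$, that is,

$$t\le2s+1.\tag{15}$$

We next find families of patches to which (15) applies on many scales. Their binary structure resembles the hierarchical topology used in [11] to study transmitter cooperation.

Let $z_j=2^j\sqrt{\ln K}$, and let $m$ be the largest integer with $z_m\le(\ln K)/12$. Then $m\ge c\ln\ln K$ and $z_m\ge(\ln K)/24$. For $1\le j\le m$, a disc of radius $e^{z_j}/2$ centered in the network contains at least $ce^{2z_j}/z_j$ candidate boxes for a $z_j$-patch. The expected number of such patches in it is at least $ce^{z_j}/z_j\ge2(\ln K)^3$. Apply the Chernoff bound and a union bound over $j$ and a unit grid of centers. With high probability, every disc of radius $e^{z_j}$ centered in the network then contains at least $(\ln K)^3$ $z_j$-patches.

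From a starting point, we build a *family* $A_0,\dots,A_{2^m-1}$. Let $A_0$ be a $z_m$-patch within distance $e^{z_m}$ of that point. Then, for $j=m,\dots,1$ and each multiple $v$ of $2^j$ in $[0,2^m)$, choose a $z_j$-patch $A_{v+2^{j-1}}$ inside the disc of radius $e^{z_j}$ around the center of $A_v$. It can be chosen disjoint from the previous patches, since these overlap at most $(\ln K)^2$ candidates. The parameters $z$ of a family sum to at least

$$\sum_{j=1}^m2^{m-j}z_j=mz_m\ge c\ln K\,\ln\ln K.\tag{16}$$

For $0\le j\le m$, a *block of order $j$* is a set of $2^j$ consecutive indices beginning at a multiple of $2^j$. Within the patches of such a block, every transmitter-receiver distance is at most

$$2\sum_{i=1}^je^{z_i}+C\sqrt{\ln K}\le e^{2z_j}.\tag{17}$$

Build $\lceil\sqrt K\rceil$ families from starting points at least $K^{1/5}$ apart. They are disjoint, since each lies within $2K^{1/6}$ of its starting point. Together they contain fewer than $K$ links.

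Call a patch *loud* in a sub-band if $w(A)>5\alpha\ln K$. All gains in the network are at least $K^{-\alpha}$, so any two loud patches clash. By (15) and Jensen's inequality, the sum of $w$ over the loud patches of all families has average at most

$$(2s+1)\ln(1+KP)\le C(s+1)\sqrt K.$$

Fix a family whose share of this average is at most $C(s+1)$.

Consider one sub-band. Each patch $A_v$ of this family with $w(A_v)>5\alpha z_0$ *claims* the block containing $v$ of the largest order $j\le m$ for which $w(A_v)>5\alpha z_j$. Two claimed blocks that share an index are nested. If the larger has order $j$, then (17) allows $g=e^{-2\alpha z_j}$ in (14). One ratio in (14) exceeds $e^{4\alpha z_j}$ and the other exceeds 1, so the two patches clash. By (15), every index is covered by at most $2s+1$ claims.

We now sum $w$ over the patches of the family that are not loud.

1) Those without a claim contribute at most $5\alpha z_02^m=5\alpha z_m$.

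2) A claim of order $j<m$ has $w\le10\alpha z_02^j$ and covers $2^j$ indices. These claims contribute at most $10\alpha(2s+1)z_m$.

3) The claims of order $m$ contribute at most $5\alpha(2s+1)\ln K$.

Averaging and adding the loud patches gives

$$\sum_v\langle w(A_v)\rangle\le C(s+1)\ln K.$$

By (16), some $z$-patch $A$ of the family has $\langle w(A)\rangle/z\le C/X_1\le3C/X$. Substituting this in (13) completes the proof. ∎

#### 6. CONCLUDING REMARKS

We determined the order of the multi-band max-min rate of Poisson networks under joint power control and IC. In the range of budgets considered, any fixed number of stages improves this rate by at most a constant factor. With a polynomial budget, the rate grows almost linearly with the number of stages, until about $\ln\ln K$ stages make it independent of the network size. This supports the suggestion in [1] that high power is worth spending to enable cancellation. It also shows that few links need to spend it, since the mean power stays bounded.

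The upper bounds apply to the single-band formulations of [1, 2], but our constructions use many sub-bands, and we have not determined the single-band optimum. The bounds concern Gaussian streams decoded within their sub-band, rather than the Shannon capacity. We also assumed perfect cancellation and no fading, and made no attempt to optimize the constants, which are large.
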